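# A Short Convergence Proof for Noise-Aware Heterogeneous Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private federated learning (DPFL), clients differ in their noise levels and in their numbers of local steps. The Robust-HDP algorithm of Malekmohammadi, Yu and Cao (2024) weights each client by its estimated noise, and their main theorem bounds its convergence on nonconvex losses. We give a one-page proof of a sharper bound under a weaker step-size condition, with no auxiliary lemma and no recursion over local steps. The original proof tacitly takes the weighted noise to be centered. Under that condition we recover every published constant. Without it, the same proof works for arbitrary weights with one constant enlarged, and a two-client example shows that some correction is necessary.

## 1 Introduction

When the server is untrusted, each client protects its records by running DPSGD locally (Abadi et al., 2016). Different privacy budgets and batch sizes then produce updates of very different quality. Robust-HDP (Malekmohammadi et al., 2024) estimates the noise in each update by robust PCA (RPCA; Candès et al., 2011) and aggregates with inverse-variance weights. Its convergence guarantee, Theorem 3.2 of that paper, covers unequal numbers of local steps, varying weights and partial participation.

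The published proof expands squared errors into four nested terms and uses three lemmas, one of which unrolls a recursion for the client drift. We measure errors in the root-mean-square norm and square them only at the end. The triangle inequality then replaces the expansions, and the drift is controlled by one linear inequality in one unknown. Our contributions are these:

- We give a short, self-contained proof that implies the published bound, with its constants and step sizes, under the centering condition that the published proof uses.
- The same proof covers weights computed from the current noisy updates, including the RPCA weights, after an explicit correction to one constant.
- We show that the uncorrected bound can fail for the RPCA weights. Hence no proof can dispense with both the condition and the correction.

## 2 Related work

**Convergence of federated averaging.** Summing a one-step descent inequality is the standard approach to nonconvex SGD (Ghadimi & Lan, 2013). Ajalloeian & Stich (2020) apply it to a gradient perturbed by bias and noise, which is how we view a communication round. The proof for Robust-HDP extends that of Zhang et al. (2023), with a drift recursion of the kind used by Karimireddy et al. (2020) and Reddi et al. (2021).

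The closest arguments to ours are those of Wang et al. (2020) and Horváth et al. (2022). They avoid the recursion by bounding the summed squared drift by a fraction of itself plus known terms, and we borrow this idea. Xiang et al. (2023) also treat the accumulated change in the local gradient as a perturbation of its initial value. Our simplification is to apply the self-bounding idea to the largest root-mean-square *gradient* of a client. This removes the squared expansions and double sums from the drift estimate.

*Table 1: Treatment of client drift.*

| Analysis | Quantity bounded | Method |
|---|---|---|
| Malekmohammadi et al. (2024) | squared drift at each step | recursion, then two geometric sums |
| Wang et al. (2020); Horváth et al. (2022) | sum of squared drifts | expand, sum over steps, absorb |
| This paper | largest root-mean-square gradient | triangle inequality, absorb |

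**Weights that depend on the updates.** Aggregators that discount outliers can fail even without attackers (Karimireddy et al., 2021), and rare large gradients bias clipping in a similar way (Koloskova et al., 2023). Our counterexample combines this mechanism with the Huber-loss example of Ajalloeian & Stich (2020, Example 8). For convex losses and different aggregation rules, Pasechnyuk-Vilensky & Takáč (2026) analyze separately weights chosen before and after the local steps.

## 3 A short analysis of Robust-HDP

The objective is $f=\sum_i\lambda_if_i$, with minimum $f^*$, and the initial point $\theta^0\in\mathbb R^p$ is fixed. The assumptions are those of the original theorem and are listed in Appendix A.

*Table 2: Notation.*

| Symbol | Meaning |
|---|---|
| $n$, $E$, $\eta$ | number of clients, number of rounds, step size |
| $N_i$, $b_i$, $K_i$ | dataset size, batch size and local epochs of client $i$ |
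| $\lambda_i$ | $N_i/\sum_jN_j$ |
| $E_i$ | number of local steps $K_i\lceil N_i/b_i\rceil$, with extremes $E_{\min}$, $E_{\max}$ |
| $w^e$, $\bar E^e$ | aggregation weights in round $e$, and $\sum_iw_i^eE_i$ |
| $L_0$, $\beta$, $\sigma$ | Lipschitz, smoothness and heterogeneity constants |
| $\lvert x\rvert$, $\lVert X\rVert$ | Euclidean norm, and root-mean-square norm $(\mathbb E\lvert X\rvert^2)^{1/2}$ |

### 3.1 Noise in clients' model updates

In round $e$, client $i$ starts at $\theta^e_{i,0}=\theta^e$, and the iterates are

$$
\theta^e_{i,k+1}=\theta^e_{i,k}-\eta\,\tilde g^e_{i,k},\qquad
\tilde g^e_{i,k}=\nabla f_i(\theta^e_{i,k})+\xi^e_{i,k},\qquad
\theta^{e+1}=\sum_iw_i^e\,\theta^e_{i,E_i}.
$$

Here $w^e$ is a random probability vector. An absent client has weight zero, and its local steps are defined only for the analysis.

The error $\xi^e_{i,k}$ is the sum of a centered batch error, of variance at most $\sigma_{i,g}^2$, and an independent Gaussian vector with covariance $(\sigma_{i,\mathrm{DP}}^2/b_i^2)I_p$. Put

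$$
s_i^2=\sigma_{i,g}^2+\frac{p\,\sigma_{i,\mathrm{DP}}^2}{b_i^2},\qquad
\tau^2=\max_i\frac1{E_i}\Big(\sigma_{i,g}^2+\frac{\sigma_{i,\mathrm{DP}}^2}{b_i^2}\Big).
$$

The first quantity is called $\sigma^2_{i,\tilde g}$ in the original paper. Condition on the earlier rounds and on the client's earlier steps. For every vector $x$ determined by this past,

$$
\mathbb E[\xi^e_{i,k}\mid\text{past}]=0,\quad
\mathbb E[|\xi^e_{i,k}|^2\mid\text{past}]\le s_i^2,\quad
\mathbb E[\langle x,\xi^e_{i,k}\rangle^2\mid\text{past}]\le E_i\tau^2|x|^2. \tag{1}
$$

We write $Z_i^e=\sum_{k<E_i}\xi^e_{i,k}$ for the noise of client $i$, and $Z^e=\sum_iw_i^eZ_i^e$ for the aggregated noise.

### 3.2 Description of the published bound

Theorem 3.2 of Malekmohammadi et al. (2024) assumes

$$
\eta\le\frac1{6\beta E_{\max}},\qquad
\eta\le\frac1{12\beta\sqrt{(1+\sum_iE_i)\sum_iE_i^4}}, \tag{2}
$$

and concludes

$$
\min_{0\le e<E}\mathbb E|\nabla f(\theta^e)|^2\le\frac{12}{11E_{\min}-7}\Big(\frac{f(\theta^0)-f^*}{E\eta}+\Psi_\sigma+\Psi_p\Big). \tag{3}
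$$

The two constants, specified in its proof, are $\Psi_p=\frac83L_0^2W$ and

$$
\Psi_\sigma=6\beta^2\eta^2\Big(1+\sum_iE_i\Big)\Big(2\sum_iE_i^4\sigma^2+\frac13\sum_iE_i^3s_i^2\Big)+\beta\eta\sum_iE_i^2s_i^2 .
$$

The factor $W$ measures the mismatch of the weights. In round $e$ this mismatch is

$$
W_e=n\sum_iE_i^2\,\mathbb E(w_i^e-\lambda_i)^2+|\lambda|^2\sum_i\mathbb E(E_i-\bar E^e)^2 .
$$

The original suppresses the dependence on $e$. We take $W=\frac1E\sum_{e<E}W_e$, which gives a stronger statement than taking the maximum.

When the published proof takes expectations, it replaces $\tilde g_i$ by $\nabla f_i$ inside a weighted inner product. This step uses the centering condition

$$
\mathbb E\langle\nabla f(\theta^e),Z^e\rangle=0\quad\text{for every }e. \tag{C}
$$

By (1), condition (C) holds if the weights are chosen before the round's batches and Gaussian noise are drawn. They may still depend on all earlier rounds and on the sampled set of clients. The condition can fail when the weights are computed from the current updates.

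### 3.3 The convergence theorem

**Theorem 3.1.** *Suppose that Assumptions A.1 and A.2 hold and that $16\beta\eta\,(\sum_iE_i^4)^{1/2}\le1$. Let the weights be arbitrary. Put $\kappa=0$ if (C) holds and $\kappa=\tau$ otherwise. Then*

$$
\frac1E\sum_{e<E}\mathbb E|\nabla f(\theta^e)|^2\le\frac1{E_{\min}-\frac23}\Big(\frac{f(\theta^0)-f^*}{E\eta}+\Phi+\frac52(L_0+\kappa)^2W\Big), \tag{4}
$$

*where $\Phi=\beta\eta\sum_iE_is_i^2+\frac54\beta^2\eta^2\sum_iE_i^4(\sigma^2+s_i^2)$. In particular, for every step size satisfying (2):*

1. *The bound (3) holds as published if (C) holds, and also if $\tau\le L_0/32$.*
2. *For all weights, including those of Robust-HDP, (3) holds with $L_0+\tau$ in place of $L_0$.*

**Discussion.** The proof, in Appendix B.1, writes a round as a gradient step plus three errors, caused by the weights, the noise and the drift. Each error takes one or two lines to bound. The estimate (4) is also sharper than (3): the factor $1+\sum_iE_i$ disappears from both the step size and the error, and the leading noise term has $E_i$ in place of $E_i^2$. The correction $\tau$ involves the Gaussian noise in only one direction, so it carries no factor $p$.

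### 3.4 Reliability of the bound for RPCA weights

Robust-HDP collects the current updates as the columns of a matrix $\mathbf M$. With full participation, Principal Component Pursuit (Candès et al., 2011) writes $\mathbf M=\mathbf L+\mathbf S$ so as to minimize

$$
\|\mathbf L\|_*+\|\mathbf S\|_1/\sqrt{\max(p,n)},
$$

where the norms are the nuclear norm and the entrywise $\ell_1$ norm. The server then sets $w_i\propto|\mathbf S_{:,i}|^{-2}$. We allow any fixed measurable choice among minimizers, and a single zero column receives all the weight.

**Proposition 3.2.** *There is an instance with $p=1$, $n=2$ and full participation, satisfying Assumptions A.1 and A.2 and condition (2), on which these weights violate (3). This remains so if $W$ is replaced by $\max_eW_e$.*

The proof is in Appendix B.2. It plays no part in the proof of Theorem 3.1.

## 4 Conclusion

The convergence bound of Robust-HDP follows from one descent inequality and the triangle inequality for the root-mean-square norm. The short proof improves the constants. It also isolates the single term affected by dependence between weights and noise, and bounds that term for every choice of weights.

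# Appendix

## A Assumptions

These are Assumptions D.1 and D.2 of Malekmohammadi et al. (2024), in the form in which their proof uses them.

**Assumption A.1 (losses and batches).** Each $f_i$ is $L_0$-Lipschitz and has a $\beta$-Lipschitz gradient, and $|\nabla f_i-\nabla f_j|\le\sigma$ everywhere. Each step draws a fresh batch, whose gradient is unbiased with variance at most $\sigma_{i,g}^2$.

**Assumption A.2 (inactive clipping).** The clipping threshold bounds the norm of every sample gradient.

Together these assumptions give (1). Averaging over $j$ gives $|\nabla f_i-\nabla f|\le\sigma$. The gradients are bounded and the noise is square-integrable, so every expectation below is finite.

## B Proofs

### B.1 Proof of Theorem 3.1

Fix a round and drop the superscript $e$. Put $\gamma=\beta\eta$, $G=\nabla f(\theta)$ and $a=\|G\|$. The step-size condition says that $\gamma^2\sum_iE_i^4\le\frac1{256}$, so $\gamma E_{\max}^2\le\frac1{16}$.

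Let $R_i=\sum_{k<E_i}\big(\nabla f_i(\theta_{i,k})-\nabla f_i(\theta)\big)$. The next global iterate is $\theta^+=\theta-\eta D$, where

$$
D=\bar EG+H+R+Z,\qquad H=\sum_i(w_iE_i-\lambda_i\bar E)\nabla f_i(\theta),\qquad R=\sum_iw_iR_i .
$$

For any vectors $V_i$, convexity gives the pointwise bound

$$
\Big|\sum_iw_iV_i\Big|^2\le\sum_iw_i|V_i|^2\le\sum_i|V_i|^2. \tag{5}
$$

**Weights.** Since $w_iE_i-\lambda_i\bar E=E_i(w_i-\lambda_i)+\lambda_i(E_i-\bar E)$, we have

$$
\|H\|\le L_0\,\omega,\qquad \omega:=\sum_iE_i\|w_i-\lambda_i\|+\sum_i\lambda_i\|E_i-\bar E\| .
$$

By Cauchy–Schwarz, $\omega^2\le2W_e$.

**Noise.** By (1) and the orthogonality of martingale differences, $\|Z_i\|^2\le E_is_i^2$, and $\langle G,Z_i\rangle$ has mean zero and norm at most $E_i\tau a$. Hence (5) and Cauchy–Schwarz give

$$
\|Z\|^2\le\sum_iE_is_i^2,\qquad
|\mathbb E\langle G,Z\rangle|=\Big|\sum_i\mathbb E\big[(w_i-\lambda_i)\langle G,Z_i\rangle\big]\Big|\le\tau\omega a .
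$$

Thus $|\mathbb E\langle G,Z\rangle|\le\kappa\omega a$, whether or not (C) holds.

**Drift.** Let $u_i=\max_{k<E_i}\|\tilde g_{i,k}\|$. For $k<E_i$, smoothness gives

$$
\|\nabla f_i(\theta_{i,k})-\nabla f_i(\theta)\|\le\gamma k\,u_i\le u_i/16 .
$$

As $\|\nabla f_i(\theta)\|\le a+\sigma$, it follows that $u_i\le a+\sigma+s_i+u_i/16$. Therefore

$$
\|R_i\|\le\tfrac12\gamma E_i^2u_i\le\tfrac8{15}\gamma E_i^2(a+\sigma+s_i).
$$

Since $3(8/15)^2<1$, inequality (5) yields

$$
\|R\|^2\le\frac{a^2}{256}+\gamma^2\sum_iE_i^4(\sigma^2+s_i^2).
$$

**Descent.** Put $v=(L_0+\kappa)\omega+\|R\|$. The bounds above give

$$
\mathbb E\langle G,D\rangle\ge E_{\min}a^2-av,\qquad \|D\|\le E_{\max}a+v+\|Z\| .
$$

By the smoothness of $f$ and the inequality $(x+y+z)^2\le4x^2+4y^2+2z^2$,

$$
\begin{aligned}
\frac{\mathbb Ef(\theta^+)-\mathbb Ef(\theta)}{\eta}
&\le-\mathbb E\langle G,D\rangle+\frac\gamma2\|D\|^2\\
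&\le-E_{\min}a^2+av+\tfrac18(a^2+v^2)+\gamma\|Z\|^2\\
&\le-\big(E_{\min}-\tfrac58\big)a^2+\tfrac58v^2+\gamma\|Z\|^2\\
&\le-\big(E_{\min}-\tfrac23\big)a^2+\tfrac52(L_0+\kappa)^2W_e+\Phi .
\end{aligned}
$$

The last line uses $v^2\le4(L_0+\kappa)^2W_e+2\|R\|^2$ and $\frac58+\frac5{1024}<\frac23$. Averaging over the rounds and using $f\ge f^*$ proves (4).

**The published constants.** Condition (2) implies our step-size condition, because $12\sqrt2>16$. A minimum is at most an average, and $E_{\min}-\frac23\ge\frac{11E_{\min}-7}{12}$ because $E_{\min}\ge1$. Also $\Phi\le\Psi_\sigma$ term by term, using $E_i^4\le(1+\sum_jE_j)E_i^3$. Finally, $\frac52<\frac52(\frac{33}{32})^2<\frac83$. Statements 1 and 2 follow. ∎

### B.2 Proof of Proposition 3.2

**The weights.** For a $1\times2$ matrix, $\|\mathbf L\|_*=|\mathbf L|\ge\|\mathbf L\|_1/\sqrt2$. The RPCA objective is therefore at least $\|\mathbf M\|_1/\sqrt2$, which is its value at $\mathbf L=0$. Equality forces both entries of $\mathbf L$ to have the same modulus $t$, and forces $|S_i|=|M_i|-t$. So if $|M_i|<|M_j|$, every minimizer gives

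$$
w_j\le\frac{S_i^2}{S_j^2}\le\frac{M_i^2}{M_j^2},\qquad |w_1M_1+w_2M_2|\le2|M_i| . \tag{6}
$$

Ties will have probability zero.

**The instance.** Let $f_1=f_2=f$ be the Huber function, with $f'(\theta)=\max(-1,\min(1,\theta))$. Then $L_0=\beta=1$ and $\sigma=0$.

Client 1 has $N$ records with losses $f(\theta)+\alpha_j\theta$, where $\alpha_j=2(N-1)$ for $j<N$ and $\alpha_N=-2(N-1)^2$. These coefficients sum to zero. Each batch omits one uniformly random record. The batch gradient is thus $f'-2$, plus an extra $2N$ with probability $1/N$.

Client 2 has two records with loss $f$ and uses batches of size one. Both clients run one epoch, so $E_1=E_2=2$ and $\lambda_2=2/(N+2)$.

Choose the clipping threshold above all sample gradients. Choose the noise scales so that the Gaussian parts of $\tilde g_1$ and $\tilde g_2$ have variances $1$ and $N$. Then $s_1^2,s_2^2=O(N)$. With $\eta=N^{-2}$, condition (2) holds for large $N$, and $\Psi_\sigma\to0$.

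**A run with constant slope.** First replace $f'$ by the constant $1$. The rounds are then independent and identically distributed. The clients' updates are $-\eta X$ and $-\eta Y$, where

$$
X=X_0+2NB,\qquad X_0\sim\mathcal N(-2,2),\quad B\sim\mathrm{Bin}(2,1/N),\quad Y\sim\mathcal N(2,2N),
$$

and $X_0,B,Y$ are independent. Let $D=w_1X+w_2Y$.

As $N\to\infty$, we have $\Pr(B>0)\le2/N$ and $|Y|\to\infty$ in probability. By (6), $w_2\to0$ and $D-X_0\to0$ in probability. Also by (6), $|D|\le2|X_0|$ on $\{B=0\}$, while

$$
\mathbb E\big[|D|\,1_{B>0}\big]\le4\,\mathbb E|Y|/N\to0 .
$$

Dominated convergence gives $\mathbb ED\to-2$. The mismatch of this run, $W'=16\,\mathbb E(w_2-\lambda_2)^2$, tends to zero. Fix $N$ so large that (2) holds, $\mathbb ED<0$ and $\Psi_\sigma+\frac83W'<\frac14$.

**The actual run.** In the constant-slope run, the strong law gives $\theta^e/e\to-\eta\,\mathbb ED>0$ almost surely. The displacements within a round are identically distributed and integrable, so they are $o(e)$ almost surely. Hence $\inf_{e,i,k}(\theta^e_{i,k}-\theta^0)$ is almost surely finite, and its law does not depend on $\theta^0$.

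Choose $\theta^0$ so large that all iterates stay in $[1,\infty)$ with probability at least $0.999$. On that event the actual run, driven by the same randomness, coincides with the constant-slope run. Therefore, for every $e$,

$$
\mathbb Ef'(\theta^e)^2\ge0.999,\qquad W_e\le W'+0.016 .
$$

The left side of (3) is at least $0.999$. The right side is at most $\frac45\big(\frac{f(\theta^0)-f^*}{E\eta}+0.3\big)$, which is below $\frac12$ for large $E$.

**Cross-entropy losses.** The example can also be realized with the loss used in the original paper. With all parameters fixed, replace $\alpha_j\theta$ by $\alpha_j\phi(\theta)$, where $\phi$ is smooth, bounded, $1$-Lipschitz and equal to the identity on a long interval around $\theta^0$. Add a common constant to make all sample losses positive.

The assumptions still hold with the same constants. The finite run changes only on an event of arbitrarily small probability, so the violation persists. A positive loss $\ell$ is the cross-entropy of a binary predictor that gives probability $\exp(-\ell)$ to the true label. ∎

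## C Limitations and future work

Like the original result, Theorem 3.1 assumes inactive clipping, and it gives convergence only up to an error floor when $W>0$. The example in Proposition 3.2 is one-dimensional and has very skewed batch noise, so it says nothing against the reported experiments. A bound that uses the structure of RPCA in high dimension might reduce the correction $\tau$.
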